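# Laminated Cascades: The Optimal Number of Feature Evaluations for Large Scale Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the features is a major cost of boosting, and many algorithms therefore evaluate only some of the features on some of the examples. We determine, up to logarithmic factors, how many evaluations are needed. Suppose that the best weighted vote of $T$ out of $Q$ weak learners has error $\eta$, and that we want a classifier with error $\nu=\eta+\varepsilon$. This takes about $N=T\nu/\varepsilon^2$ examples, hence $NQ$ evaluations if everything is computed.

We prove three results: (1) a new algorithm, built from layers of cascades, needs only $\tilde O(N(T+\nu Q))$ evaluations, with no assumption on the noise, the margin, or the dependence between features; (2) no algorithm can do better, whatever classifier it returns; (3) once $T$ is at least a constant times $\log Q$, every algorithm which returns a weighted vote, of any length, needs $\tilde\Omega(NQ)$ evaluations. Adaptive sampling thus saves a polynomial factor in the worst case, but only if the usual form of the strong classifier is given up.

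**Keywords:** boosting, adaptive sampling, agnostic learning, cascades, lower bounds

## 1. Introduction

A boosting algorithm works on a table with one row per training example and one column per weak learner. In large applications this table is too expensive to fill in, and one has to decide which entries to compute.

Dubout and Fleuret (2014) took the number of computed entries as the cost of training, and asked how to divide it between features and examples. They pointed out that existing accelerations come with no guarantee of beating their competitors at equal cost. Their Laminating algorithm repeatedly halves the candidate weak learners while doubling the examples, and provably selects a good weak learner in one round. This leaves open the question behind their work: what is the least cost at which a given test error can be reached?

We answer it when the reference is the best strong classifier with $T$ terms. Let $\eta$ be its error, $\varepsilon$ the tolerated excess, and

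$$\nu=\eta+\varepsilon,\qquad N=\frac{T\nu}{\varepsilon^2}.$$

Up to logarithmic factors, $N$ is the classical sample size for this task, and the optimal cost is as follows.

| Returned classifier | Number of evaluations | Fraction of the $N\times Q$ table |
|---|---|---|
| Arbitrary | $N(T+\nu Q)$ | $T/Q+\nu$ |
| Weighted vote of any length (for $T\gtrsim\log Q$) | $NQ$ | $1$ |

The fraction of the table to compute is therefore the fraction of features used by the reference plus the target error rate. Section 4 presents the algorithm attaining this cost, which applies to any class of finite VC dimension. Section 5.1 shows that it is optimal, and Section 5.2 shows that weighted votes cannot attain it.

We count feature evaluations only. Like empirical risk minimization on the full table, our algorithm solves optimization problems which are hard in general, and we make no claim on the time they take.

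## 2. Related Works

Selecting one weak learner is a best-arm identification problem. Laminating is close to Sequential Halving (Karnin et al., 2013), whose analysis has since been much refined (Zhao et al., 2023). Such results concern a single round. The theory of complete boosting runs mostly counts examples or calls to the weak learner (Larsen and Ritzert, 2022; da Cunha et al., 2026). Alon et al. (2021) showed that aggregation rules richer than votes can save calls.

The closest results on the number of entries come from sublinear optimization. Grigoriadis and Khachiyan (1995) solve matrix games by sampling rows and columns. Clarkson et al. (2012) extend this to the perceptron, and learn data separable with Euclidean margin $\gamma$ from $\tilde O(Q/\gamma^2+1/(\gamma^4\varepsilon))$ entries. Their lower bounds concern the optimization problem, and not prediction by an arbitrary classifier. Hazan et al. (2011) allow noise, but compete with the hinge loss of a predictor of bounded norm. Cesa-Bianchi et al. (2011) study regression from a few attributes per example. We know of no earlier bound below $NQ$ for matching the classification error of the best vote under arbitrary noise.

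Several ingredients of our algorithm are classical. Cascades trained on the examples which survive the previous stages are due to Viola and Jones (2001), following the bootstrapping of Sung and Poggio (1998). Fithian and Hastie (2014) use the mistakes of a pilot classifier to subsample in logistic regression. When $\eta=0$, our upper bound can also be obtained by applying boosting by filtering (Schapire, 1990; Freund, 1995) to empirical risk minimization. The difficulty lies in the case $\varepsilon\ll\eta$.

Interactive learning is the mirror image of our setting, with free features and costly labels. For a class of VC dimension $d$, the quantity $d\eta^2/\varepsilon^2$ governs the number of class-conditional queries (Balcan and Hanneke, 2012). It is also the leading term in agnostic active learning (Hanneke, 2025), where it is attained by isolating a small region on which good classifiers disagree. We use this idea too. In those models, however, testing whether an example lies in a region is free. Here the test is part of the cost, and keeping it cheap is the main problem.

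## 3. Preliminaries

We first define the cost of learning, then recall the estimation result on which the algorithm relies.

### 3.1 Cost Model

We identify each of the $Q$ weak learners with a binary feature. An example is a pair $(x,y)\in\mathcal X\times\{-1,1\}$, with $\mathcal X=\{-1,1\}^Q$, drawn from an unknown distribution $\mathrm P$. We write $\mathrm{err}(g)=\mathrm P(g(x)\ne y)$. A *vote* is a classifier

$$x\mapsto \operatorname{sign}\Big(\alpha_0+\sum_{q=1}^Q\alpha_qx_q\Big)$$

with real weights and $\operatorname{sign}(0)=-1$. Let $\mathcal V_T$ be the set of votes in which at most $T$ of $\alpha_1,\dots,\alpha_Q$ are nonzero. Its VC dimension is $O(T\log Q)$. Let $\mathrm{opt}$ be the smallest error in $\mathcal V_T$.

A learner receives an i.i.d. sample of a size of its choice, and sees the labels for free. An *evaluation* reveals one feature of one example. The learner may be randomized, choose its evaluations adaptively, and come back to any example. It finally returns a classifier $g:\mathcal X\to\{-1,1\}$.

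Let $Q\ge2$, $1\le T\le Q$, $0\le\eta\le1/2$ and $0<\varepsilon\le1/40$. We define $\mathrm{Cost}$ as the least $B$ such that some learner never exceeds $B$ evaluations and, whenever $\mathrm{opt}\le\eta$, achieves

$$\mathrm{err}(g)\le \mathrm{opt}+\varepsilon$$

with probability at least $2/3$. We define $\mathrm{Cost}_{\rm vote}$ in the same way, with the restriction $g\in\mathcal V_Q$.

Unless stated otherwise, a tilde hides powers of $\ln(Q/\varepsilon)$. The letter $c$ denotes positive absolute constants, which may change from line to line.

### 3.2 Estimation from Samples

We write $\hat{\mathrm P}$ for frequencies in a sample.

**Lemma 1** (Li et al., 2001) *Let $\mathcal A$ be a family of events of VC dimension at most $d$, let $0<p\le2$, and let $0<\kappa,\delta'\le1/2$. A sample of size $O\big(\kappa^{-2}p^{-1}(d\ln(4/p)+\ln(1/\delta'))\big)$ suffices to have, with probability at least $1-\delta'$,*

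$$\forall A\in\mathcal A,\qquad |\hat{\mathrm P}(A)-\mathrm P(A)|\le\kappa\max(\mathrm P(A),p).\tag{1}$$

We call a fresh sample of this size a *$(p,\kappa)$-sample*. Equation (1) implies

$$\mathrm P(A)\le p\ \Longrightarrow\ \hat{\mathrm P}(A)\le 2p\ \Longrightarrow\ \mathrm P(A)\le4p.\tag{2}$$

## 4. Laminated Cascades

In this section $\mathcal H$ is any class of VC dimension at most $d\ge 1$ whose members can each be computed with at most $T$ evaluations. The algorithm uses two operations. A *screening* computes one member of $\mathcal H$ on one example, at cost at most $T$. An *inspection* computes all the features of one example, at cost $Q$.

### 4.1 Correcting a Classifier

Suppose that we have a classifier $f$ with $\mathrm{err}(f)\le\lambda\le1$. For $A\subseteq\mathcal X$, define

$$\mathrm P^+(A)=\mathrm P(x\in A,\,f(x)\ne y),\qquad \mathrm P^-(A)=\mathrm P(x\in A,\,f(x)=y),\qquad G(A)=\mathrm P^+(A)-\mathrm P^-(A).$$

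Flipping $f$ on $A$ lowers its error by the gain $G(A)$. Every $h\in\mathcal H$ is obtained by flipping $f$ on a set of the family

$$\mathcal D=\big\{\{x:h(x)\ne f(x)\}:h\in\mathcal H\big\}\cup\{\emptyset\}.$$

Our task is thus to find a set whose gain is within $\varepsilon$ of the best gain in $\mathcal D$.

Estimating $\mathrm P^+$ is cheap, because only the mistakes of $f$ have to be inspected. Estimating $\mathrm P^-$ over all of $\mathcal D$ would require inspecting nearly every example. We therefore confine the correction to regions which have a small probability and can be recognized with few screenings.

### 4.2 Building One Cascade

Algorithm 1 builds such a region inside a given set $U$, as an intersection of unions of sets of $\mathcal D$.

---

**Algorithm 1** Each stage of Cascade finds the sets which are light within the current region, and greedily covers the mistakes of $f$ with $J$ of them. Only the covered part of the region is kept.

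**Input:** $f,\lambda,U,\sigma,\ell$

1. $J\leftarrow8\ell\lambda/\sigma$, $\ C\leftarrow U$, $\ \mu\leftarrow1$
2. **while** $\mu\ge16J\sigma$ **do**
   - draw a $(\mu/(8J),1/2)$-sample and inspect its examples lying in $C$
   - $\mathcal L\leftarrow\{D\in\mathcal D:\hat{\mathrm P}(D\cap C)\le\mu/(4J)\}$, $\ W\leftarrow\emptyset$
   - **repeat** $J$ times
     - draw a $(\lambda/J,1/2)$-sample and inspect the mistakes of $f$
     - $W\leftarrow W\cup\operatorname{argmax}_{D\in\mathcal L}\hat{\mathrm P}^+(D\setminus W)$
   - $C\leftarrow C\cap W$, $\ \mu\leftarrow\mu/2$
3. **return** $C$

---

All the frequencies used can be computed from the inspected examples and the sample size. We call a run *accurate* if each of its samples satisfies Equation (1), both for the events estimated from it and for the event of being inspected. The proofs of this section are in Appendix A.

**Lemma 2** *Let $\mathrm{err}(f)\le\lambda\le 1$, and let $\lambda/\sigma$ and $\ell\ge\log_2(1/\lambda)$ be positive integers. In an accurate run, Cascade has at most $\ell$ stages and returns $C\subseteq U$ with $\mathrm P(C)\le128\ell\lambda$. Moreover, for every $D\in\mathcal D$,*

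$$\mathrm P(D\cap U)\le2\sigma\ \Longrightarrow\ \mathrm P^+\big(D\cap (U\setminus C)\big)\le\sigma/2.$$

### 4.3 Main Algorithm

One cascade halves our bound on what the best correction can still gain outside the regions built so far. Algorithm 2 repeats this until the bound is negligible.

---

**Algorithm 2** Correct builds disjoint layers with Cascade, and fits a separate correction on each of them. From one layer to the next, the cascade is twice as wide and the fitting sample about half as large.

**Input:** $f,\lambda,\varepsilon$

1. $\ell\leftarrow\lceil\log_2(2/\varepsilon)\rceil$, $\ U\leftarrow\mathcal X$, $\ \sigma\leftarrow\lambda$, $\ A\leftarrow\emptyset$
2. **while** $\sigma>\varepsilon/2$ **do**
   - $C\leftarrow\mathrm{Cascade}(f,\lambda,U,\sigma,\ell)$
   - draw a $(2\sigma,\varepsilon/(64\ell\sigma))$-sample and inspect its examples lying in $C$
   - $\hat D\leftarrow\operatorname{argmax}\{\hat G(D\cap C):D\in\mathcal D,\ \hat{\mathrm P}(D\cap C)\le4\sigma\}$
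   - $A\leftarrow A\cup(\hat D\cap C)$, $\ U\leftarrow U\setminus C$, $\ \sigma\leftarrow\sigma/2$
3. **return** $f$ flipped on $A$

---

**Lemma 3** *Let $\mathrm{err}(f)\le\lambda$ and $\varepsilon\le\lambda\le1$. In an accurate run, Correct returns a classifier with error at most $\min_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon$.*

The same procedure provides the initial classifier $f$.

---

**Algorithm 3** Laminated Cascades applies coarse corrections as long as they halve the error bound, and ends with one precise correction.

**Input:** $\varepsilon$

1. $f\leftarrow$ the constant $1$, $\ \lambda\leftarrow1$
2. **while** $\lambda\ge2\varepsilon$ **do**
   - $f'\leftarrow\mathrm{Correct}(f,\lambda,\lambda/16)$
   - **if** the error of $f'$ on a $(\lambda/8,1/2)$-sample exceeds $\lambda/4$ **then** leave the loop
   - $f\leftarrow f'$, $\ \lambda\leftarrow\lambda/2$
3. **return** $\mathrm{Correct}(f,\lambda,\varepsilon)$

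---

**Theorem 1** *Let $0<\varepsilon,\delta\le1/2$. For any distribution, let $\eta=\min_{h\in\mathcal H}\mathrm{err}(h)$ and $\nu=\eta+\varepsilon$. With probability at least $1-\delta$, Algorithm 3 returns a classifier with error at most $\eta+\varepsilon$, using*

$$\tilde O\Big(\frac{d\nu}{\varepsilon^2}\Big)\ \text{examples and screenings, and}\quad\tilde O\Big(\frac{d\nu^2}{\varepsilon^2}\Big)\ \text{inspections}.$$

*Here the tilde hides powers of $\ln(1/(\varepsilon\delta))$. In particular, taking $\mathcal H=\mathcal V_T$ gives $\mathrm{Cost}=\tilde O\big(N(T+\nu Q)\big)$.*

The algorithm does not need to know $\eta$. Up to logarithmic factors, it uses no more examples than empirical risk minimization.

### 4.4 Relation with Laminating

A single cascade precise enough for the whole correction would have a width of about $\lambda/\varepsilon$, and applying it to every example would multiply the screenings by that factor. The layers avoid this. In layer $i$ only corrections of probability about $\lambda2^{-i}$ matter, so their gains have a small variance. The layer can thus afford about $2^i$ classifiers, since it needs only about $2^{-i}N$ examples. This is the constant-product schedule of Dubout and Fleuret (2014), run in the opposite direction.

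## 5. Lower Bounds

We first consider learners with no restriction on their output, then those which return a vote.

### 5.1 Arbitrary Classifiers

A *planted problem* is given by a law for $(u,y)\in\{-1,1\}^K\times\{-1,1\}$ and by $K$ disjoint blocks of $M$ features. An instance consists of a position $j_b$ in each block $b$ and of signs $w_1,\dots,w_K$, all uniform and independent. In an example, $x_{j_b}=w_bu_b$ for every $b$, and all other features are independent uniform signs. The next lemma bounds the mutual information, in nats, which adaptive evaluations can gather on the signs.

**Lemma 4** *Suppose that $|\mathrm E[u_b\mid y,(u_{b'})_{b'\ne b}]|\le\chi$ for all $b$. If a learner makes on average $B$ evaluations in the blocks and returns $g$, then*

$$I(w;g\mid j)\le3\chi\sqrt{KB/M}.$$

We give the planted problem a probability of order $\nu$, and fill the rest of the distribution with easy examples which carry no information. With large blocks the useful features are hard to find, which gives the term $N\nu Q$. The planted examples are themselves hard to tell from the easy ones, which gives the term $NT$. The proofs are in Appendix B.

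**Theorem 2** *For all $Q,T,\eta,\varepsilon$ as in Section 3.1,*

$$\mathrm{Cost}\ge\frac{c\,N(T+\nu Q)}{\ln^5(Q/\varepsilon)}.$$

*Hence $\mathrm{Cost}=\tilde\Theta\big(N(T+\nu Q)\big)$.*

The same instances settle the cost of learning under the usual weak learning assumption.

**Corollary 1** *Let $Q^{-1/2}\le\gamma\le1$. Over the distributions for which some $\alpha$ with $\|\alpha\|_1=1$ satisfies $y\langle\alpha,x\rangle\ge\gamma$ almost surely, the number of evaluations needed to reach error $\varepsilon$ with probability $2/3$ is*

$$\tilde\Theta\Big(\frac Q{\gamma^2}+\frac1{\gamma^4\varepsilon}\Big).$$

The upper bound has the form known from sublinear optimization. The corollary shows that no classifier of any kind can be learned at a lower cost.

### 5.2 Weighted Votes

Many features with independent errors can be combined without finding out which is the best. We build a distribution on which a vote cannot do so.

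We identify an example with the set of its features equal to $1$. After an affine change of weights, a vote predicts $+1$ on $x$ if and only if $\alpha(x):=\sum_{q\in x}\alpha_q>\theta$.

Let $r$ be the smallest even integer with $2^{r-1}\ge2Q^2$. Take disjoint groups $Z_1,\dots,Z_r$ of three features and blocks $F_1,\dots,F_K$ of $M$ features. Set $Z_0=\emptyset$ and fix $a_0\in Z_1$. Let $\xi$ be a random set containing each feature $q$ of the blocks independently with probability $p_q$. An example has one of four equally likely types:

1. An *anchor*, uniform among $3r+1$ points. These are $\emptyset$, labeled $-1$, and the sets $\{a\}\cup Z_{i-1}$ for $1\le i\le r$ and $a\in Z_i$, labeled $(-1)^{i+1}$.
2. The set $\xi$, labeled $-1$.
3. The set $\xi\cup\{a_0\}$, labeled $+1$.
4. The set $\xi\cup F_b\cup Z_r$ with $b$ uniform, labeled $+1$.

The anchors force the weights to grow geometrically, as in the ODD-MAX-BIT function of Beigel (1994). Write $\Pi(t)=1-(1-t)^K$.

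**Lemma 5** *If every $p_q$ equals $p$, with $0<Kp\le1/(16r)$, then every vote has error at least $\Pi(p)/4$.*

This error is attained with a single feature per block. If one feature in each block has a slightly lower rate, a vote can only benefit by singling out these features, and finding them is expensive. The proofs are in Appendix C.

**Theorem 3** *If $T\ge6r$, where $r=O(\log Q)$ is defined above, then $\mathrm{Cost}_{\rm vote}=\tilde\Theta(NQ)$.*

For instance, take $\eta=0$, $\varepsilon=1/Q$ and $T=6r$. Then $\tilde O(Q)$ evaluations suffice for an arbitrary classifier, while a vote needs $\tilde\Omega(Q^2)$. The reference vote in this construction has a margin polynomially small in $Q$, so there is no conflict with the sublinear algorithms for large margins.

## 6. Conclusion

Competing with the best strong classifier requires a fraction $T/Q+\nu$ of the table of feature responses, up to logarithmic factors. Layers of cascades attain this bound, while a learner returning a weighted vote needs essentially the whole table in the worst case.

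Two questions remain. The first is to find the exact logarithmic factors, which we have not tried to optimize. The second is whether the saving survives in practice when the optimizations over $\mathcal H$ are replaced by a few rounds of boosting on the inspected examples.

## Appendix A

**Proof of Lemma 2:**

We have $16J\sigma=128\ell\lambda$, and $\mu$ is halved at each stage, so there are at most $\ell$ stages.

We claim that $\mathrm P(C)\le\mu$ throughout. This is true initially. By Equation (2), every $D\in\mathcal L$ has $\mathrm P(D\cap C)\le\mu/(2J)$, so $\mathrm P(C\cap W)\le\mu/2$. The claim follows, and at the end $\mathrm P(C)\le 128\ell\lambda$.

Now let $\mathrm P(D\cap U)\le2\sigma$, and consider any stage. Since $\mathrm P(D\cap C)\le2\sigma\le\mu/(8J)$, Equation (2) gives $D\in\mathcal L$.

Suppose that $\mathrm P^+(D\setminus W)>4\lambda/J$ at the end of the stage. As $W$ only grows, this also holds before each of the $J$ greedy steps. At each step, Equation (2) gives $\hat{\mathrm P}^+(D\setminus W)>2\lambda/J$. The same is then true of the chosen set, so by Equation (2) again it increases $\mathrm P^+(W)$ by more than $\lambda/J$. After $J$ steps $\mathrm P^+(W)>\lambda\ge\mathrm{err}(f)$, which is impossible.

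Each stage therefore removes from $D\cap C$ a part of $\mathrm P^+$-measure at most $4\lambda/J$. The total is at most $4\ell\lambda/J=\sigma/2$. ∎

**Proof of Lemma 3:**

Index the layers by $i=0,\dots,m-1$, so that $\sigma_i=\lambda2^{-i}$, $U_{i+1}=U_i\setminus C_i$, $\sigma_m\le\varepsilon/2$ and $m\le\ell$. Let $D^*$ have the largest gain in $\mathcal D$. Let $k$ be the first $i<m$ with $G(D^*\cap U_i)<0$, and $k=m$ if there is none.

We show by induction that $\mathrm P^+(D^*\cap U_i)\le\sigma_i$ for $i\le k$. For $i=0$ this follows from $\mathrm{err}(f)\le\lambda$. If it holds for some $i<k$, then $G(D^*\cap U_i)\ge0$ gives

$$\mathrm P(D^*\cap U_i)\le2\sigma_i,\tag{3}$$

and Lemma 2 gives the claim for $i+1$. Whether $k<m$ or $k=m$, we get $G(D^*\cap U_k)\le\varepsilon/2$. Hence

$$G(D^*)\le\sum_{i<k}G(D^*\cap C_i)+\frac\varepsilon2.\tag{4}$$

Consider the fit in layer $i$. By Equation (2), every admissible $D$ has $\mathrm P(D\cap C_i)\le8\sigma_i$. Applying Equation (1) to $\mathrm P^+$ and to $\mathrm P^-$,

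$$|\hat G(D\cap C_i)-G(D\cap C_i)|\le2\cdot 8\sigma_i\cdot\frac{\varepsilon}{64\ell\sigma_i}=\frac\varepsilon{4\ell}.$$

So the gain of $\hat D_i\cap C_i$ is within $\varepsilon/(2\ell)$ of the best admissible gain. The empty set is always admissible, and $D^*$ is admissible for $i<k$ by Equations (2) and (3). The layers are disjoint, so

$$G(A)\ge\sum_{i<k}G(D^*\cap C_i)-\frac{m\varepsilon}{2\ell}\ge G(D^*)-\varepsilon,$$

where the last inequality is Equation (4). ∎

**Proof of Theorem 1:**

*Accuracy.* Each sample is used for at most three events determined before it is drawn, and for their intersections with the sets of $\mathcal D$. This family has VC dimension $O(d)$. The number of samples is at most a fixed polynomial in $1/\varepsilon$. Taking $\delta'$ equal to $\delta$ divided by this polynomial, the run is accurate with probability at least $1-\delta$, which we now assume. A $(p,\kappa)$-sample has size $\tilde O(d/(\kappa^2p))$.

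*Error.* By Equation (2), an accepted $f'$ has error at most $\lambda/2$, so $\mathrm{err}(f)\le\lambda$ throughout. A rejected $f'$ has error above $\lambda/8$, and at most $\eta+\lambda/16$ by Lemma 3, so that $\lambda<16\eta$. The last call thus has $\varepsilon\le\lambda\le16\nu$, and Lemma 3 gives the error bound.

*Cost of one call.* Consider $\mathrm{Correct}(f,\lambda,\varepsilon')$, and assume that $f$ can be computed with $\tilde O(1)$ screenings. In every layer $J=8\ell\lambda/\sigma=\tilde O(\lambda/\varepsilon')$. Since $J$ doubles between layers, membership in the current $C$ depends on $f$ and on at most $2\ell J$ members of $\mathcal H$. It takes $\tilde O(J)$ screenings.

By Equation (1), an event of probability at most $z$ has frequency at most $2\max(z,p)$. With the bounds $\mathrm P(C)\le\mu$, $\mathrm{err}(f)\le\lambda$ and, after the last stage, $\mathrm P(C)\le128\ell\lambda$, we obtain the following costs up to logarithmic factors.

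| Step | Examples | Screenings per example | Inspections |
|---|---|---|---|
| Computing $\mathcal L$ | $dJ/\mu\le dJ/\lambda$ | $J$ | $dJ$ |
| The $J$ greedy steps | $dJ^2/\lambda$ | $1$ | $dJ^2$ |
| Fitting $\hat D$ | $d\sigma/\varepsilon'^2$ | $J$ | $d\sigma\lambda/\varepsilon'^2$ |

In the greedy steps, membership in $W$ is needed only for inspected examples, so it is free. There are at most $\ell$ layers of at most $\ell$ stages, and $J\sigma=8\ell\lambda$. The call therefore uses $\tilde O(d\lambda/\varepsilon'^2)$ examples and screenings, and $\tilde O(d\lambda^2/\varepsilon'^2)$ inspections. Its output depends on $f$ and on $\tilde O(\lambda/\varepsilon')$ further members of $\mathcal H$.

*Total cost.* The loop makes $O(\log(1/\varepsilon))$ calls, each with $\lambda/\varepsilon'=16$. So $f$ always depends on $\tilde O(1)$ members of $\mathcal H$, as assumed. These calls and their tests use $\tilde O(d/\varepsilon)$ examples and screenings, and $\tilde O(d)$ inspections. The last call has $\varepsilon'=\varepsilon$ and $\lambda\le16\nu$, which gives the stated bounds. For the bound on $\mathrm{Cost}$, take $\delta=1/3$ and stop any run which would exceed the budget. ∎

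## Appendix B

**Proof of Lemma 4:**

We treat one sign at a time, as in Assouad's method. Condition on the internal randomness of the learner, and let $\mathcal T$ be the transcript of labels and evaluations. Since the signs are independent,

$$I(w;\mathcal T\mid j)\le\sum_bI(w_b;\mathcal T\mid j,w_{-b}).$$

Fix $\tau>0$. Let $R_b$ be the number of evaluations in block $b$, and let $\mathcal T_b$ be the transcript stopped just before this number would exceed $\tau$. Then

$$I(w_b;\mathcal T\mid j,w_{-b})\le I(w_b;\mathcal T_b\mid j,w_{-b})+\mathrm P(R_b>\tau).\tag{5}$$

Fix $j_{-b}$ and $w_{-b}$. Let $\mathrm P_{q,\pm}$ be the law of $\mathcal T_b$ when $j_b=q$ and $w_b=\pm1$. Let $\mathrm P_0$ be its law when all the features of block $b$ are independent uniform signs, so that $u_b$ is hidden.

The probability of a transcript is the product over the examples of the probabilities of their observed values. Hence

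$$\frac{\mathrm P_{q,\pm}}{\mathrm P_0}=\prod_n(1\pm x_{nq}m_n).$$

The product runs over the examples on which $q$ was evaluated, and $m_n$ is the mean of $u_b$ given the label and the other observed values of example $n$. In particular $|m_n|\le\chi$. If $S_q$ is the number of factors,

$$\sum_t\sqrt{\mathrm P_{q,+}(t)\,\mathrm P_{q,-}(t)}=\mathrm E_0\prod_n\sqrt{1-m_n^2}\ \ge\ 1-\chi^2\,\mathrm E_0S_q.$$

Let $\pi$ be the posterior probability that $w_b=1$, given $j_b=q$. Bounding the Kullback–Leibler divergence by the chi-square divergence, the information on $w_b$ is at most

$$\mathrm E(2\pi-1)^2\le2\,\mathrm E\big[1-2\sqrt{\pi(1-\pi)}\big]=2\Big(1-\sum_t\sqrt{\mathrm P_{q,+}(t)\,\mathrm P_{q,-}(t)}\Big)\le2\chi^2\,\mathrm E_0S_q.$$

The law $\mathrm P_0$ does not depend on $q$, and $\sum_qS_q\le\tau$. The average over $q$ is thus at most $2\chi^2\tau/M$. We now sum Equation (5) over $b$, apply Markov's inequality, and average over the internal randomness:

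$$I(w;g\mid j)\le\frac{2K\chi^2\tau}M+\frac B\tau.$$

Optimizing over $\tau$ gives the result. ∎

**Proof of Theorem 2:**

Let $\Lambda=96\ln(Q/\varepsilon)$, and consider a valid learner with budget $B$. We may assume that it never repeats an evaluation and that $B\le Q^2/\varepsilon^2$.

In all the distributions below the label is uniform. Independently of the label, an example is *hard* with probability $\rho$, and then comes from a planted problem. Otherwise it is *easy*, with a law which does not depend on $(j,w)$. Unused features are independent uniform signs, and we ignore their evaluations.

Let $B_h$ be the average number of evaluations on hard examples. By generating the easy examples ourselves, we turn the learner into one for the planted problem, to which Lemma 4 applies with $B_h$ evaluations.

*Step 1: small $T$.* Suppose that $T<20\Lambda$. Take $K=1$, $\rho=\eta+4\varepsilon$, $\beta=4\varepsilon/\rho$ and $\mathrm E[u\mid y]=\beta y$. We use $2M$ features. On a hard example they are the $M$ features of the block and their opposites. On an easy example they all equal $y$.

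One feature has error $\rho(1-\beta)/2\le\eta$. A successful $g$ therefore has error at most $(1-\beta)/2+\varepsilon/\rho<1/2$ on hard examples. Given $g$ and $j$, this holds for at most one value of $w$, since changing $w$ amounts to changing the label. Fano's inequality gives $I(w;g\mid j)\ge0.05$, and Lemma 4 gives $B_h\ge cM/\beta^2$.

With $M=\lfloor Q/2\rfloor$ we get $B\ge cQ\nu^2/\varepsilon^2$. With $M=1$, each example is evaluated at most twice, and is hard with probability $\rho$ when first evaluated. So $B_h\le2\rho B$ and $B\ge c\nu/\varepsilon^2$. This proves the theorem when $T<20\Lambda$.

*Step 2: the instances for $T\ge20\Lambda$.* Let $K=T$ and $\gamma=\sqrt{\Lambda/K}<1/2$. On an easy example, all $KM$ features are independent given $y$, with mean $\gamma y$. For hard examples we distinguish two cases.

- *Clean case*, $\eta<800\varepsilon$. Let $\rho=20\varepsilon$ and $\beta=1$. Given $y$, the $u_b$ are independent with mean $\gamma y$.
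- *Noisy case*, $\eta\ge800\varepsilon$. Let $\rho=\eta$ and $\beta=400\varepsilon/\eta\le1/2$. The vector $u$ is uniform and $\mathrm E[y\mid u]=\beta\psi(S)/10$, where $S=K^{-1/2}\sum_bu_b$ and $\psi$ clips its argument to $[-10,10]$.

Lemma 4 applies with $\chi=\gamma$ in the clean case. It applies with $\chi=\beta/\sqrt K$ in the noisy case, because changing one $u_b$ moves $\psi(S)$ by at most $2/\sqrt K$. In both cases

$$\chi^2\le\Lambda\beta^2/K,\qquad\beta\le801\,\varepsilon/\nu,\qquad\rho\le\min(1/2,\,20\nu).\tag{6}$$

Let $h\in\mathcal V_T$ be the unweighted majority of the $K_+$ features $x_{j_b}$ with $w_b=1$. Except with probability $e^{-K/8}$ we have $K_+\ge K/4$, which we assume in Step 3. On easy examples, and on hard ones in the clean case, Hoeffding's inequality shows that the average of these $yx_{j_b}$ is at least $\gamma/2$, except with probability

$$\zeta=e^{-\Lambda/32}=(\varepsilon/Q)^3.$$

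*Step 3: a successful classifier suits few sign vectors.*

In the clean case, condition the distribution on this average being at least $\gamma/2$. Then $\mathrm{opt}=0$, and by symmetry the label stays uniform. The learner evaluates at most $B$ examples, so its runs on the two distributions can be coupled to differ with probability at most $B\zeta\le1/80$. Thus, with probability at least $2/3-1/80$, its output on the original distribution has error at most $\varepsilon+\zeta\le2\varepsilon$. Its accuracy on hard examples is then at least $0.9$. Call this event *good*.

Fix $g$ and $j$. Let $\bar g(v)$ be the mean of $g$ over uniform $x$ with $(x_{j_b})_b=v$, and set

$$\phi(v)=\tfrac12+\tfrac14\big(\bar g(v)-\bar g(-v)\big)\in[0,1].$$

The accuracy on hard examples is $(\Gamma\phi)(w)$, where $\Gamma$ is the noise operator with correlation $\gamma$. As $\phi$ has mean $1/2$, the hypercontractive inequality (O'Donnell, 2014, Chapter 9) gives

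$$\|\Gamma\phi\|_{1+1/\gamma^2}\le\|\phi\|_2\le2^{-1/2}.$$

By Markov's inequality, the fraction of good $w$ is at most $(2^{-1/2}/0.9)^{1/\gamma^2}\le e^{-K/(5\Lambda)}$.

In the noisy case, $\mathrm{err}(h)\le\rho/2+\zeta\le\eta$, since the computation below shows that $h$ is better than chance on hard examples. On those examples $x$ is uniform, and the error of a classifier $g$ is $\frac12-\frac\beta{20}\mathrm E[g\,\psi(S)]$. We have $\mathrm E|S-\psi(S)|\le\mathrm ES^2/40=0.025$, and Khintchine's inequality gives $\mathrm E[hS]\ge\sqrt{K_+/(2K)}>0.35$.

Success implies $\frac{\rho\beta}{20}\mathrm E[(h-g)\psi(S)]\le\varepsilon+\zeta$, hence $\mathrm E[(h-g)\psi(S)]\le0.1$. Therefore

$$\mathrm E[gS]=K^{-1/2}\sum_bw_b\,\mathrm E[g\,x_{j_b}]\ge0.2.$$

Call this event *good*. The coefficients $\mathrm E[g\,x_{j_b}]$ do not depend on $w$, and their squares sum to at most $1$. By Hoeffding's inequality, the fraction of good $w$ is at most $e^{-K/50}\le e^{-K/(5\Lambda)}$.

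*Step 4: the first term.* In both cases the good event has overall probability at least $1/2$. Fano's inequality gives

$$I(w;g\mid j)\ge\frac K{10\Lambda}-\ln2\ge\frac K{20\Lambda}.$$

By Lemma 4 and Equation (6),

$$B_h\ge\frac{c\,MT^2\nu^2}{\Lambda^3\varepsilon^2}.\tag{7}$$

Taking $M=\lfloor Q/T\rfloor$ gives $B\ge c\Lambda^{-3}N\nu Q$.

*Step 5: the second term.* Take $M=1$ and fix $w$. We show that

$$B_h\le12\Lambda^2\rho B.\tag{8}$$

Given the label, the law of a hard example is at most $2\mathrm P'$, where $\mathrm P'$ is a product law with means in $[-\gamma,\gamma]$. Indeed, take for $\mathrm P'$ the law itself in the clean case, and the uniform law in the noisy case. For each example, let $L$ be the likelihood ratio of its observed values under $\mathrm P'$ against the easy law.

Let $t_0=K/\Lambda^2$. Call an evaluation *early* if at most $t_0$ evaluations of the same example precede it. An example has $K$ features, so its evaluations are at most $\Lambda^2$ times as many as its early ones. We count the early evaluations of hard examples according to the value of $L$ just before them.

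If $L\le e$, the example is hard with posterior probability at most $2e\rho/(1-\rho)\le11\rho$. These evaluations contribute at most $11\rho B$ in expectation.

For the others, note that under $\mathrm P'$, in any adaptive order of evaluation, the increments of $\ln L$ lie in $[-3\gamma,3\gamma]$ and have conditional means at most $8\gamma^2$. Moreover $8\gamma^2t_0=8/\Lambda\le1/2$. By the maximal Azuma–Hoeffding inequality, $\ln L$ exceeds $1$ within $t_0$ evaluations with $\mathrm P'$-probability at most

$$\exp\Big(-\frac1{72\gamma^2t_0}\Big)=e^{-\Lambda/72}\le\frac\varepsilon Q.$$

For a hard example the probability is at most twice as large. On average at most $\rho B$ hard examples are ever evaluated, each at most $Q$ times. These evaluations thus contribute at most $2\varepsilon\rho B\le\rho B$.

This proves Equation (8). Together with Equations (6) and (7), it gives $B\ge c\Lambda^{-5}NT$. ∎

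**Proof of Corollary 1:**

Draw $\lceil2\gamma^{-2}\ln(2/\varepsilon)\rceil$ features with probabilities $|\alpha_q|$, and give them the signs of the $\alpha_q$. By Hoeffding's inequality their majority has expected error at most $\varepsilon/2$. Theorem 1 with excess $\varepsilon/2$ gives the upper bound.

For the lower bound, use the proof of Theorem 2 with $\eta=0$ and $T=\lfloor\gamma^{-2}\rfloor$. It requires success only on the instances of Step 1, whose margin is $1$, or on the conditioned instances of Step 3, whose margin is at least $\frac12\sqrt{\Lambda/T}\ge\gamma$. ∎

## Appendix C

**Proof of Lemma 5:**

Suppose that a vote has error below $\Pi(p)/4$. Its error rates on the four types then sum to less than $Kp\le1/(16r)\le1/32$. In particular it is correct on every anchor.

*The anchors.* They give $\theta\ge0$, and $\alpha_a>\theta$ for $a\in Z_1$. Let $\tau=\alpha_{a_0}>\theta$ and $s_i=(-1)^{i+1}\alpha(Z_i)$, so that $s_1\ge\max(3\theta,\tau)$. For $i\ge2$, summing the three constraints of level $i$ gives $s_i\ge3(s_{i-1}-\theta)$, which by induction is at least $2s_{i-1}$. As $r$ is even,

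$$\alpha(Z_r)\le-2Q^2\tau.\tag{9}$$

*Few features are big.* By the error rates on types 2 and 3, $\alpha(\xi)$ lies in the interval $(\theta-\tau,\theta]$ except with probability less than $1/32$. Call a feature of the blocks *big* if $|\alpha_q|\ge\tau$.

Suppose that there are $n=\lceil1/(10p)\rceil$ big features, and condition on the rest of $\xi$. We have $0.1\le np\le0.14$. So $\xi$ contains none of these $n$ features with probability at least $0.86$, and exactly one with probability at least $0.086$. If the first outcome puts $\alpha(\xi)$ in the interval, the second puts it outside. Hence $\alpha(\xi)$ is outside with probability at least $0.086$, a contradiction.

There are thus fewer than $1/(10p)$ big features, and $\xi$ contains one with probability at most $0.1$.

*Marking.* Call a feature of the blocks *huge* if $\alpha_q>2Q\tau$. In each of the $K_2$ blocks with at least two huge features, mark two of them. In every other block, mark one feature of largest weight. The set $\xi$ contains a marked feature with probability

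$$1-(1-p)^{K+K_2}\ge\Pi(p)+0.9K_2p.\tag{10}$$

For each marked $q$, we bound the probability that $q\in\xi$ and yet $\alpha(\xi)\le\theta$.

If $q$ is in a block with two marks, this requires another big feature in $\xi$, since otherwise $\alpha(\xi)>2Q\tau-Q\tau>\theta$. The probability is at most $0.1p$.

If $q$ is the only mark of $F_b$, the other weights of $F_b$ are at most $2Q\tau$. When $q\in\xi$, Equation (9) then gives $\alpha(\xi\cup F_b\cup Z_r)\le\alpha(\xi)$. So $\alpha(\xi)\le\theta$ implies that $\xi\cup F_b\cup Z_r$ is misclassified. This last event is independent of $\xi\cap F_b$. If $e_b$ is its probability, the probability we want is at most $pe_b$.

Subtracting these bounds from Equation (10), the error rate on type 2 is at least $\Pi(p)-p\sum_be_b$. The error rate on type 4 is $K^{-1}\sum_be_b\ge p\sum_be_b$. The total error is at least $\Pi(p)/4$, a contradiction. ∎

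**Proof of Theorem 3:**

For the upper bound, inspect a whole $(\nu,\varepsilon/(4\nu))$-sample and minimize the empirical error over $\mathcal V_T$. By Equation (1), the excess error is at most $\varepsilon$.

For the lower bound, let $K=\lfloor T/2\rfloor$ and $M=\lfloor Q/(2K)\rfloor$. If $\nu>1/(320r)$ or $M<2^{22}$, then $T+\nu Q=\tilde\Omega(Q)$ and Theorem 2 suffices. We assume otherwise.

*The instances.* Let $\Delta=20\varepsilon/K$. Let $p=\Delta$ if $\eta<40\varepsilon$, and $p=\eta/K\ge2\Delta$ otherwise. Then

$$\nu/3\le Kp\le20\nu\le1/(16r).$$

Choose $j_b$ uniformly in each block. Set $p_{j_b}=p-\Delta$, and $p_q=p$ for the other features. Write $\mathrm{err}_j$ for errors under this distribution, and $\mathrm{err}_0$ for errors under that of Lemma 5.

Consider the vote with threshold $0$, weight $(-1)^{i+1}4^i$ on each feature of $Z_i$, and weight $4^{r+1}$ on each $j_b$. It has $3r+K\le T$ terms, and errs only on the examples of type 2 containing some $j_b$. Hence $\mathrm{opt}\le\Pi(p-\Delta)/4\le\eta$.

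*A successful vote identifies many of the $j_b$.* By Lemma 5, a successful vote $g$ satisfies

$$\mathrm{err}_0(g)-\mathrm{err}_j(g)\ge\frac{\Pi(p)-\Pi(p-\Delta)}4-\varepsilon\ge\frac{K\Delta(1-Kp)}4-\frac{K\Delta}{20}\ge0.19K\Delta.\tag{11}$$

Let $e(\xi)\in[0,1]$ be the error of $g$ conditionally on $\xi$, and define

$$\iota_q=\mathrm E_0[e(\xi)\mid q\in\xi]-\mathrm E_0[e(\xi)\mid q\notin\xi].$$

These numbers depend only on $g$. Lower the rates of the $j_b$ one at a time. All the intermediate laws are within total variation $K\Delta\le1/32$ of the initial one, so step $b$ lowers the error by at most $\Delta(\iota_{j_b}+1/16)$. Equation (11) then gives

$$\sum_b\iota_{j_b}\ge K/8.$$

Moreover $\mathrm{err}_0(g)\le\mathrm{err}_j(g)+K\Delta\le1.3Kp$. Bessel's inequality gives $p(1-p)\sum_q\iota_q^2\le\mathrm E_0e(\xi)^2\le\mathrm{err}_0(g)$, hence $\sum_q\iota_q^2\le2K$.

Form the list of the features with $\iota_q\ge1/16$. On success it has at most $512K$ members, and contains at least $K/16$ of the $j_b$. Remove from it all the blocks in which it has more than $2^{14}$ members. On success at least $K/32$ of the $j_b$ remain, so on average at least $K/48$ do.

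Let $B$ be the budget. At most $K/100$ blocks receive more than $100B/K$ evaluations. There is therefore a block $b$ for which

$$\mathrm P\big(j_b\text{ is listed, and }F_b\text{ receives at most }100B/K\text{ evaluations}\big)\ge\frac1{100}.\tag{12}$$

*Identification is expensive.* Reveal to the learner everything about each example except $\xi$, as well as $j_{-b}$. Stop it, with an empty list, just before it would exceed $100B/K$ evaluations in $F_b$. Let $\mathrm P_q$ be the law of its run when $j_b=q$, and $\mathrm P_0$ the law when all the rates in $F_b$ equal $p$. Let $S_q$ be the number of evaluations of $q$. Then

$$\|\mathrm P_q-\mathrm P_0\|_{\rm TV}\le\sqrt{2(\Delta^2/p)\,\mathrm E_0S_q}.$$

When $\Delta\le p/2$, this follows from the chain rule and Pinsker's inequality, as each evaluation of $q$ contributes a divergence of at most $4\Delta^2/p$. When $\Delta=p$, the two runs can be coupled to agree until $q$ is seen in some $\xi$, which has probability at most $\min(1,p\,\mathrm E_0S_q)$.

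We average over $q\in F_b$, using $\sum_qS_q\le100B/K$ and the fact that at most $2^{14}$ features of $F_b$ are listed. Equation (12) gives

$$\frac1{100}\le\frac{2^{14}}M+\sqrt{\frac{200\,\Delta^2B}{pKM}}.$$

As $M\ge2^{22}$, we conclude that $B\ge c\,KMp/\Delta^2\ge c\,QT\nu/\varepsilon^2=c\,NQ$. ∎
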